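# Maximum likelihood in the Heckman selection model after a search over irrelevant exclusion restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts who lack an exclusion restriction for a sample selection model often look for one among the variables at hand. We derive the limit law of the maximum likelihood estimator after such a search when all candidates are irrelevant. Suppose that the original model is correct and has nonsingular information, and that forward selection on the joint likelihood adds a fixed number of variables from $M$ independent Gaussian candidates. For $M$ as large as $e^{cn}$, with $c$ below an explicit threshold, the outcome coefficients remain $\sqrt n$-consistent and asymptotically normal about the truth. Their variance is $2V_0-V$, where $V_0$ is the variance without the search and $V$ is the variance reported after it. The precision apparently gained is thus exactly the precision lost. The search has no first-order effect on these coefficients if $\log M=o(n)$, whereas ranking candidates by the probit likelihood can bias them when $\log M$ is of order $\sqrt n$. For a nearly collinear model without selection bias, we prove an analogous law for sub-Gaussian candidates tested one at a time. There, slightly more than order $n^{1/3}$ candidates can invalidate the Wald test of selection bias. Both laws yield corrected standard errors that do not involve $M$.

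**Keywords** Exclusion restriction · Forward selection · Non-random selection · Post-selection inference · Stein's method

## 1 Introduction

A wage is recorded only for people who work, and a medical bill only for people who seek care. The model of Heckman (1979) corrects a regression for such nonresponse by pairing it with a probit equation for being observed. When both equations contain the same covariates, the inverse Mills ratio is often close to a linear function of them and the estimates are imprecise (Leung and Yu 2000). The usual remedy is an exclusion restriction, a variable that enters the selection equation alone.

Subject knowledge often supplies no such variable. Sartori (2003) warned against the "mad" search that then follows, and Ogundimu and Collins (2019) illustrated the harm that extraneous variables can do. This problem motivated Ogundimu (2022), who proved that an adaptive Lasso discards them and left inference after selection open. Iqbal et al. (2023) gave a Bayesian alternative. In the oracle theorem the list of candidates is fixed, so every irrelevant variable is eventually rejected. The question behind the warning remains: what are the estimates worth when the search is large enough to find something?

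Related work has mostly studied the fit that noise can achieve. Freedman (1983), Fan et al. (2012) and Hong et al. (2018) showed how selection exaggerates significance and understates the residual variance in linear regression. Fan et al. (2018) approximated the law of the best spurious correlation of $k$ out of $M$ variables when $k\log(Mn)=o(n^{1/7})$, and Fan and Zhou (2016) treated likelihood ratios. Biau (2026) studied the displacement of a reported quantity under specification search. For linear instrumental variables, Hall et al. (1996) found that screening on relevance can worsen inference, and Bekker (1994) derived the effect of including many instruments. General methods of post-selection inference (Berk et al. 2013; Fithian et al. 2014) protect against a search without describing its effect. For the Heckman model, Lee and Chesher (1986) and Song (2026) analysed singular and nearly singular information with given covariates. We know of no earlier limit law for the structural parameters of a nonlinear model after an exponentially large search.

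We obtain such a law for the full information maximum likelihood (FIML) estimator. Take a correct, regular model, independent Gaussian candidates and a fixed number of forward steps, with $\log M/n$ below a threshold. The selected noise then imitates a valid exclusion restriction, and the outcome coefficients stay asymptotically unbiased. Their variances satisfy

$$\text{true variance}-\text{variance without search}=\text{variance without search}-\text{reported variance}.$$

The absence of bias depends on searching with the joint likelihood, and can fail if the probit equation alone is used. We also study a nearly collinear model without selection bias. There the same identity holds, with an explicit factor, for a search over fewer than $\sqrt n$ candidates that need not be Gaussian.

Sections 2 and 3 set up the model without and with the added variables. Section 4 gives the search routines, the corrected variance and the theorems. Section 5 evaluates the formulas and Section 6 discusses their scope. The proofs are in the Appendix.

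## 2 Sample selection model

Let

$$Y_i^*=\beta^Tx_i+\sigma\varepsilon_{1i},\qquad S_i=1\{\gamma^Tw_i+\varepsilon_{2i}>0\},\qquad i=1,\dots,n, \tag{1}$$

where the errors are standard bivariate normal with correlation $\rho$ and independent of the covariates. The data are $D_i=(x_i,w_i,S_i,Y_i)$, with $Y_i=S_iY_i^*$. We allow $x_i=w_i$. Write $\theta=(\beta,\gamma,\sigma,\rho)$, $\Lambda=\phi/\Phi$, $r_i=(Y_i-\beta^Tx_i)/\sigma$ and

$$(m_i,b_i)=\begin{cases}(-\gamma^Tw_i,\,-1),&S_i=0,\\ (\gamma^Tw_i+\rho r_i,\,1)/\sqrt{1-\rho^2},&S_i=1.\end{cases}$$

The log-likelihood is

$$l(\theta)=\sum_iS_i\log\{\phi(r_i)/\sigma\}+\sum_i\log\Phi(m_i). \tag{2}$$

Fix $\epsilon_0>0$ and a compact set $\Theta\subset\{\sigma>0,\ \rho^2\le1-\epsilon_0\}$. Let $\hat\theta_0$ maximize (2) over $\Theta$. Since all candidates will be irrelevant, $\hat\theta_0$ is the oracle estimator. The generalized residual is $\lambda_i(\theta)=b_i\Lambda(m_i)$.

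## 3 Augmented sample selection model

Add variables $z_i\in\mathbb R^j$ to the selection equation with coefficient $\delta$, and call the other parameters $(\beta,\gamma',\sigma,\rho')$. We use the coordinates

$$(\gamma,\rho,a)=(\gamma',\rho',\delta)/\sqrt{1+|\delta|^2},$$

which leave $\beta$, $\sigma$ and their reported standard errors unchanged. The log-likelihood becomes

$$l(\theta,a)=l(\theta)+\sum_i\log g(z_i;m_i,b_ia),\qquad g(z;m,s)=\frac1{\Phi(m)}\Phi\Big(\frac{m+s^Tz}{\sqrt{1-|s|^2}}\Big). \tag{3}$$

It is maximized over $\Psi_j=\{(\theta,a):\theta\in\Theta,\ \rho^2+|a|^2\le1-\epsilon_0\}$.

For every $m$ and $|s|<1$, the function $g$ is a probability density with respect to the standard normal law. It describes a genuine Gaussian exclusion restriction conditionally on the other data. At the target value $\theta_0$, define

$$I(\alpha)=E\int g\log g\;\phi\,dz,\qquad g=g\{z;m_1(\theta_0),b_1(\theta_0)\alpha\},\qquad 0\le\alpha<\sqrt{1-\rho_0^2}.$$

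By Lemma 1 below, $I$ is continuous and strictly increasing, with $I(0)=0$.

Rescaling a candidate, or adding a linear function of $w_i$ to it, only reparametrizes the model. Hence $z_i$ may be read as the standardized innovation of a variable correlated with the true covariates.

## 4 Search algorithms and asymptotic results

### 4.1 The search routines

There are $M$ candidates, each a vector in $\mathbb R^n$.

*Forward selection* takes $k$ steps. Each step adds the remaining candidate that gives the largest maximum of (3), with all parameters refitted. The fit after $j$ steps is $(\hat\theta_j,\hat a_j)$.

*Sequential testing* passes through the candidates once. It keeps a candidate if its likelihood ratio statistic, given those already kept, exceeds a fixed $\zeta^2>0$. The 5% rule has $\zeta=1.96$ and AIC has $\zeta=\sqrt2$.

### 4.2 Variance estimation

Let $\hat V_0$ and $\hat V$ be the $\theta$-blocks of the inverse observed information before and after the search. After $j$ forward steps we write $\hat V_j$. We propose

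$$\hat V_{\rm adj}=\hat V_0+\omega(\hat V_0-\hat V), \tag{4}$$

where $\omega=1$ for forward selection and $\omega=1+\Phi(-\zeta)/\{\zeta\phi(\zeta)\}$ for sequential testing. This needs only the two fits, and no record of how many candidates were tried.

### 4.3 Asymptotic properties

For forward selection we assume the following.

- **C1.** The $D_i$ are i.i.d., and $E\exp(|D_1|^\epsilon)<\infty$ for some $\epsilon>0$.
- **C2.** $El(\theta)$ has a unique maximizer $\theta_0$, interior to $\Theta$, and $J=-n^{-1}E\nabla^2l(\theta_0)$ is positive definite.
- **C3.** The candidates are independent $N(0,I_n)$ vectors, independent of the data. The number $k$ is fixed, $M\to\infty$ and $n^{-1}\log M\to c\ge0$.
- **C4.** $kc<I\big(\sqrt{1-\epsilon_0-\rho_0^2}\big)$.

These conditions do not require (1) to be correct. Define $a^{(j)}=(a_1,\dots,a_j)$, with nonnegative entries, by $I(|a^{(j)}|)=jc$. Let $P_j$ be the law of $(D_1,z)$ when $z$ has conditional density $g(z;m_1,b_1a^{(j)})$ at $\theta_0$ with respect to $N(0,I_j)$. Put $V_0=J^{-1}$, and let $V_j$ be the $\theta$-block of the inverse of

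$$\begin{pmatrix}J&0\\0&0\end{pmatrix}+E_{P_j}\big[\nabla_{\theta,a}\log g\,(\nabla_{\theta,a}\log g)^T\big]\quad\text{at }(\theta_0,a^{(j)}). \tag{5}$$

If (1) is correct, $P_j$ is a correctly specified Heckman model and $V_j$ is the asymptotic variance of FIML under it. For $c>0$ this model has $j$ additional, genuine exclusion restrictions.

**Theorem 1 (Consistency).** *Assume C1–C4, and sign each selected variable so that it enters with a nonnegative coefficient. For $j\le k$, in probability:*

*(i) $(\hat\theta_j,\hat a_j)\to(\theta_0,a^{(j)})$, so the fitted error correlation $\hat\rho'$ tends to $\rho_0/\sqrt{1-|a^{(j)}|^2}$;*

*(ii) the empirical distribution of the data and the first $j$ selected variables converges weakly to $P_j$;*

*(iii) $n\hat V_j\to V_j$.*

If $\rho_0\neq0$ and $\epsilon_0$ is small, a search can therefore bring the fitted correlation close to $\pm1$ in a correct model.

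**Theorem 2 (Limit law after the search).** *Assume C1–C4.*

*(i) Conditionally on almost every data sequence, the increments $\sqrt n(\hat\theta_j-\hat\theta_{j-1})$, $j=1,\dots,k$, converge jointly to independent $N(0,V_{j-1}-V_j)$ vectors.*

*(ii) If (1) is correct, then*

$$\sqrt n(\hat\theta_k-\theta_0)\xrightarrow{d}N(0,\,2V_0-V_k),\qquad n\hat V_{\rm adj}\xrightarrow{p}2V_0-V_k.$$

*(iii) If $c=0$, then $V_k=V_0$ and $\sqrt n(\hat\theta_k-\hat\theta_0)\to0$ in probability. If $c>0$ and (1) is correct, then $V_0-V_k$ has a positive $\rho\rho$ entry, and it is positive definite when $\rho_0\ne0$.*

Thus, under these conditions and with $\rho_0\neq0$ in a correct model, $\hat\beta$ is asymptotically equivalent to the oracle estimator exactly when $\log M=o(n)$. Larger searches at most double its variance. The difference $\hat\theta_k-\hat\theta_0$ has the same limit law as it would with genuine restrictions, so the comparison of Hausman (1978) cannot expose the search. The expression $V_k+2(V_0-V_k)$ is also the variance rule of Rubin (1987) for a single imputation, as though a nonexistent variable had been imputed once.

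It might seem safer to choose the variable without looking at the outcome. The next result shows otherwise. Let $\lambda^{\rm p}$ be $\lambda_1$ evaluated at $\gamma=\gamma_0$ and $\rho=0$, and put

$$R(\theta)=\frac{\{E\lambda_1(\theta)\lambda^{\rm p}\}^2}{E\lambda_1(\theta)^2\,E(\lambda^{\rm p})^2}.$$

**Proposition 1 (Probit screening).** *Assume (1) and C1–C3, with $\log M/\sqrt n\to c'\in(0,\infty)$. Choose one candidate by its probit likelihood, maximized over a compact box around $(\gamma_0,0)$ that is symmetric in $a$. Let $\hat\theta$ be the FIML estimator with this variable added. Then*

$$\sqrt n(\hat\theta-\hat\theta_0)\xrightarrow{p}c'J^{-1}\nabla R(\theta_0).$$

*If $x_i$ contains a constant and the information is nonsingular at $\rho_0=0$, the $\beta$-component of this limit is nonzero for all sufficiently small $\rho_0\ne0$.*

Under collinearity, much smaller searches matter. We replace C1–C4 by the following.

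- **C5.** Model (1) holds with $\rho=0$, fixed $\beta$ and $\sigma$, and bounded i.i.d. $x_i=w_i$ that contain a constant and have nonsingular second moments. The selection index is $\gamma_*+\eta_n\tilde x_i$, where $\tilde x_i$ is a linear function of $x_i$ with mean 0 and variance 1. The regression of $\tilde x_i^2$ on $x_i$ has residual variance $\varsigma^2>0$. The parameter $\theta_*$ corresponding to $\eta_n=0$ is interior to $\Theta$.
- **C6.** The candidates have i.i.d. entries from a fixed sub-Gaussian law with mean 0 and variance 1, independent of the data. With $\pi=\Phi(\gamma_*)$ and $\mu=n\pi\Lambda''(\gamma_*)^2\varsigma^2\eta_n^4/4$, we have $\mu/n^{1/3}\to\infty$, $\mu=O(n^{1/2-\epsilon})$ for some $\epsilon>0$, and $M/\mu\to t\in(0,\infty)$.

Here $\mu$ is the information about $\rho$ supplied by the curvature of the inverse Mills ratio. Put $B=(1-\pi)\{\gamma_*+\Lambda(\gamma_*)\}^2$ and $\kappa=2\zeta\phi(\zeta)B$.

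**Theorem 3 (Near collinearity).** *Assume C5–C6. Let $\hat\rho_0$ and $\hat\rho$ be the estimates before and after sequential testing, and let variances refer to the $\rho\rho$ entry. Then $\mu\hat V_0\to1$ and $\mu\hat V\to1/(1+\kappa t)$ in probability, and*

$$\sqrt\mu\,(\hat\rho_0,\ \hat\rho-\hat\rho_0)\xrightarrow{d}N\Big(0,\ \operatorname{diag}\Big\{1,\ \omega\Big(1-\frac1{1+\kappa t}\Big)\Big\}\Big).$$

*Consequently $\hat\rho/\hat V^{1/2}\xrightarrow{d}N\{0,1+(1+\omega)\kappa t\}$, while $\hat\rho/\hat V_{\rm adj}^{1/2}\xrightarrow{d}N(0,1)$.*

The limiting size of the usual test of no selection bias therefore approaches one as $t$ increases. The corrected test has its nominal size.

## 5 Numerical studies

The tables evaluate the limit formulas; they are not simulations. Table 1 shows that a search which appears to halve the variance has raised it by half.

**Table 1** Forward selection (Theorem 2), with variances relative to the variance without search

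| Reported variance | 0.90 | 0.75 | 0.50 | 0.25 |
|---|---|---|---|---|
| True variance | 1.10 | 1.25 | 1.50 | 1.75 |
| Coverage of the 95% Wald interval | 0.92 | 0.87 | 0.74 | 0.54 |

**Table 2** Sequential testing (Theorem 3) with 30% of outcomes missing, on the same scale

| Rule | $M/\mu$ | Reported variance | True variance | Size of the 5% test of $\rho=0$ |
|---|---|---|---|---|
| 5% | 1 | 0.93 | 1.08 | 0.07 |
| 5% | 5 | 0.74 | 1.32 | 0.14 |
| 5% | 20 | 0.41 | 1.72 | 0.34 |
| AIC | 1 | 0.89 | 1.16 | 0.09 |
| AIC | 5 | 0.61 | 1.54 | 0.22 |
| AIC | 20 | 0.28 | 2.00 | 0.46 |

## 6 Concluding remarks

In the settings studied here, a search guided by the joint likelihood does its damage through the standard errors. The selected variables look relevant and the reported precision improves, while the actual precision falls. Reporting the fit without them lets a reader compute (4).

All candidates were assumed irrelevant and mutually independent, although known exclusion restrictions may be included in $w_i$ in Theorems 1 and 2. Those two theorems use Gaussian candidates and a fixed number of steps. Theorem 3 allows other distributions and a growing number of selected variables, but concerns the null hypothesis $\rho=0$. We have not treated weakly relevant candidates, deletion of variables from the outcome equation, or penalized estimators.

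## Appendix

### A.1 Notation and identities

We write $\tilde O(x)$ for a quantity bounded by $x(\log n)^C$ for some constant $C$. An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$. A function of an observation $d$, a scalar $z$ and a parameter is *tame* if it and all its derivatives in $z$ and the parameter are continuous and polynomially bounded in $|d|+|z|$, locally uniformly in the parameter.

Every forward step has the same form. Suppose $j$ variables have been chosen. Absorb them into the observations $d_i$, and their coefficients into a parameter $\vartheta\in\Psi_j$ with log-likelihood $l(\vartheta)$. Replace $(m,b)$ by $(m+ba^Tz,\,b)/\sqrt{1-b^2|a|^2}$. A further variable $z\in\mathbb R^n$, with a scalar coefficient now called $a$, adds

$$G(\psi;z)=\sum_i\log g(z_i;m_i,b_ia),\qquad\psi=(\vartheta,a)\in\Psi_{j+1}.$$

Let $Q_\psi$ be the law with density $e^G$ with respect to $Q_0=N(0,I_n)$, and let $E_\psi$ be its expectation. Its coordinates are independent, with densities $q=g\phi$. With $s=ba$, $q$ is the law of $s\xi+\sqrt{1-s^2}\,\xi'$ given $\xi>-m$, for independent standard normal $\xi,\xi'$. It has mean $s\Lambda(m)$, and $Q_\psi(|z_i|>|m_i|+y)\le Ce^{-y^2/8}$.

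**Lemma 1.** *Define*

$$u=\nabla_\psi\log g,\qquad \tau=\frac{b}{\sqrt{1-s^2}}\Lambda\Big(\frac{m+sz}{\sqrt{1-s^2}}\Big),\qquad v(z)=\frac1{q(z)}\int_z^\infty uq.$$

*The functions $\log g$, $a^{-1}\log g$, $\tau$ and $v$ are tame. We have $\partial_z\log g=a\tau$, the last coordinate of $v$ is $\tau$, and*

$$zv-\partial_zv=u+a\tau v,\qquad E_\psi(\partial_zu\,v^T)=E_\psi uu^T=-E_\psi\nabla_\psi u,\qquad \partial_aE_\psi\log g=aE_\psi\tau^2. \tag{6}$$

*Proof.* The first three functions are tame because $\Lambda$ grows linearly, $\Lambda'(y)=-\Lambda(y)\{y+\Lambda(y)\}$, and $g=1$ at $a=0$. Since $E_\psi u=0$,

$$v(z)=\int_0^\infty u(z+y)\frac{q(z+y)}{q(z)}dy=-\int_0^\infty u(z-y)\frac{q(z-y)}{q(z)}dy.$$

As $(\log q)''\le-1$, the first ratio is at most $e^{-y^2/2}$ when $z$ is above the mode, and the second is when $z$ is below it. Differentiating under the integral produces only polynomial factors, so $v$ is tame.

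Direct differentiation gives $\partial_aq=\tau q(z+sm)/(1-s^2)=-\partial_z(\tau q)$, which identifies the last coordinate of $v$. The identities (6) follow from $\partial_z(vq)=-uq$, integration by parts and $\int q=1$. The last one is a form of de Bruijn's identity (Cover and Thomas 2006). ∎

### A.2 One step of the search

Call a deterministic triangular array $(d_i)$ *regular*, with limit law $P$, if:

- $\max_i|d_i|=\tilde O(1)$;
- averages of continuous functions of polynomial growth converge to their $P$-expectations;
- $\lim n^{-1}l$ has a unique maximizer $\vartheta_0$, which is interior and has negative definite Hessian, denoted in this subsection by $-J$.

Averages of tame functions then converge uniformly on compact parameter sets. For large $n$, $l$ has a unique maximizer $\tilde\vartheta$, and $\tilde\vartheta\to\vartheta_0$. Let $\hat\psi(z)=(\hat\vartheta,\hat a)$ maximize $l+G$, and put

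$$T(z)=l(\hat\vartheta)+G(\hat\psi;z)-l(\tilde\vartheta).$$

The function $T$ is locally Lipschitz, with gradient $\hat a(\tau_1,\dots,\tau_n)$ wherever it is differentiable. This vanishes only if $\hat a=0$, which forces the null event $\sum_ib_i\Lambda(m_i)z_i=0$ at $\tilde\vartheta$. The gradient of a locally Lipschitz function vanishes almost everywhere on each level set. Hence $T$ has no atoms under $Q_0$.

Throughout this subsection the array is regular. The vector $Z$ has the $r$th largest value of $T$ among $N$ independent draws from $Q_0$, where $r$ is fixed and $K=\log N$ satisfies $K/n\to c$. Its density with respect to $Q_0$ has the form $h(T)$, with $h$ continuous and $0\le h\le N$. Let $I_P(a)$ be the limit of $n^{-1}E_\psi G(\psi)$ at $\psi=(\vartheta_0,a)$. We assume $I_P(a_c)=c$ for some $a_c\ge0$ such that $\psi_c=(\vartheta_0,a_c)$ is interior.

The next lemma uses the change of measure familiar from random coding (Cover and Thomas 2006).

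**Lemma 2.** *Let $F(d,z;\psi')$ be tame, with $\psi'$ in any compact parameter set. With overwhelming probability,*

$$\max_i|Z_i|=\tilde O(1),\qquad G(\hat\psi;Z)=K+\tilde O(1),\qquad l(\tilde\vartheta)-l(\hat\vartheta)=\tilde O(1), \tag{7}$$

$$\sup_{\psi'}\Big|\sum_i\{F(d_i,Z_i;\psi')-E_{\hat\psi}F(d_i,\cdot\,;\psi')\}\Big|=\tilde O(\sqrt n). \tag{8}$$

*Proof.* Let $0<y\le K$. By continuity and the strict monotonicity of $I_P$, there is $\psi=(\tilde\vartheta,a)\in\Psi_{j+1}$ with $E_\psi G(\psi)=y$. The summands of $G/a$ are tame and nonconstant in $z$, including at $a=0$. So their average variance is bounded above and away from zero, and their average third absolute moment is bounded, uniformly in $a$. For a large constant $C$, the Berry–Esseen theorem gives $Q_\psi(y\le G\le y+C)\ge n^{-1/2}$. Therefore

$$Q_0(T\ge y)\ge Q_0\{G(\psi)\ge y\}\ge e^{-y-C}n^{-1/2}.$$

If $K>2\log n$, the number of draws with $T\ge K-2\log n$ is thus binomial with mean at least $n$. Since also $T\ge0$, in all cases

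$$G(\hat\psi;Z)\ge T(Z)\ge K-2\log n \tag{9}$$

with overwhelming probability.

We may restrict to $|Z|\le n$, at a cost of at most $Ne^{-n^2/4}$. There, all the sums involved are Lipschitz in the parameters, with constants polynomial in $n$. It suffices to take union bounds over nets of polynomial size.

For fixed $\psi$, Markov's inequality gives $\Pr\{G(\psi;Z)>K+\log^2n\}\le e^{-\log^2n}$. Together with (9), this proves the last two parts of (7).

For any set $A\subset\mathbb R^n$,

$$\Pr\{Z\in A,\ G(\psi;Z)\ge K-3\log n\}\le Ne^{-K+3\log n}Q_\psi(A)=n^3Q_\psi(A).$$

Under $Q_\psi$, the first part of (7), and (8) with $\psi$ in place of $\hat\psi$, hold with overwhelming probability, uniformly in $\psi$. This follows from the tail bound in A.1, truncation and Hoeffding's inequality. Apply the last display to their failure sets, sum over the net, and use (9) at the net point nearest $\hat\psi$. ∎

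Let $P^+$ be the law of $(d,z)$ when $d\sim P$ and $z$ has conditional density $q$ at $\psi_c$. Put $J_c=E_{P^+}uu^T$ and $J^+=\operatorname{diag}(J,0)+J_c$. The last diagonal entry of $J_c$ is positive, so $J^+$ is positive definite. Let $V$ be the $\vartheta$-block of $(J^+)^{-1}$.

**Lemma 3.** *(a) Sign $Z$ so that $\hat a\ge0$. In probability, $\hat\psi\to\psi_c$ and the observed information divided by $n$ tends to $J^+$. Every subsequence has a further subsequence along which $(d_i,Z_i)$ is almost surely regular, with limit $P^+$, maximizer $\psi_c$ and Hessian $-J^+$.*

*(b) $\sqrt n(\hat\vartheta-\tilde\vartheta)\xrightarrow{d}N(0,J^{-1}-V)$.*

*Proof.* (a) By (7), $\hat\vartheta\to\vartheta_0$. By (7) and (8) with $F=\log g$, $I_P(\hat a)\to c$, so $\hat a\to a_c$. Averages of tame functions therefore converge to their $P^+$-expectations. Applying this to a countable family of trigonometric functions and monomials gives convergence in law with all moments.

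In particular, $n^{-1}(l+G)$ converges uniformly, with two derivatives, to

$$\lim n^{-1}l(\vartheta)+E_{P^+}\log g\{z;m(\vartheta),b(\vartheta)a\}.$$

The first term is maximal only at $\vartheta_0$. The second is maximal at $\psi_c$, by Jensen's inequality. At $\vartheta_0$, different values of $a$ give different conditional means. So $\psi_c$ is the unique maximizer, and (6) shows that the Hessian there is $-J^+$.

(b) We derive an identity of the type of Stein (1972) by integrating by parts along the level sets of $T$.

*Localization.* Let $\mathcal G$ be the set of $z$ on which (7) holds, and on which (8) holds for $\log g$, its first two $\psi$-derivatives, $\tau v$ and $\partial_zu\,v^T$. The corresponding limits in (a) are uniform on $\mathcal G$, with $a_c$ replaced by $-a_c$ where $\hat a<0$. This sign does not affect $V$.

Moving $z$ a distance at most $1/n$ from $\mathcal G$ changes each sum of tame functions by $o(1)$. On this neighbourhood, $\hat\psi$ is therefore unique, interior and smooth in $z$. If $H$ is the negative Hessian of $l+G$ at $\hat\psi$, then uniformly there

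$$H/n\to J^+,\qquad n^{-1}\sum_i\partial_zu_i\,v_i^T\to J_c,\qquad \frac{\partial\hat\psi}{\partial z_i}=H^{-1}\partial_zu_i=\tilde O(1/n). \tag{10}$$

Here and below, functions are evaluated at $(d_i,z_i;\hat\psi)$. Also $n^{-1}\sum_i\tau_iv_i$ converges, and its last coordinate $n^{-1}\sum_i\tau_i^2$ has a positive limit.

*A tangent field.* Fix a vector $e$ of the dimension of $\vartheta$. Set

$$\bar e=\Big(e,\ -\frac{\sum_i\tau_i\,(e,0)^Tv_i}{\sum_i\tau_i^2}\Big),\qquad X_i=\bar e^Tv_i,\qquad U=-\frac{\nabla l(\hat\vartheta)}{\sqrt n}.$$

Then $\sum_i\tau_iX_i=0$, so $X\cdot\nabla T=0$. By (10), $\bar e=O(1)$ and $\partial\bar e/\partial z_i=\tilde O(1/n)$. Hence $\operatorname{div}X=\sum_i\bar e^T\partial_zv_i+\tilde O(1)$. The score equation reads $\sum_iu_i=(\sqrt nU,0)$, and (6) gives

$$z\cdot X-\operatorname{div}X=\bar e^T\sum_iu_i+\hat a\sum_i\tau_iX_i+\tilde O(1)=\sqrt n\,e^TU+\tilde O(1). \tag{11}$$

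By (10) again,

$$X\cdot\nabla\hat\psi=(J^+)^{-1}J_c\bar e+o(1)=\bar e-(J^+)^{-1}(Je,0)+o(1).$$

Its $\vartheta$-part is $e-VJe+o(1)$. Thus

$$X\cdot\nabla U=\sqrt n\{\Sigma e+o(1)\},\qquad\Sigma=J-JVJ. \tag{12}$$

*Integration by parts.* Let $\chi=\{1-2n\operatorname{dist}(z,\mathcal G)\}_+$, let $f=\exp(\mathrm{i}y\,e^TU)$ for real $y$, and let $\phi_n$ be the density of $Q_0$. Since $X\cdot\nabla T=0$,

$$\int h(T)\operatorname{div}(\chi fX\phi_n)\,dz=0.$$

This holds first for smooth $h$, and then for continuous $h$ by uniform approximation. The term containing $\nabla\chi$ is negligible, because it is polynomially bounded and vanishes almost everywhere on the overwhelming event $\mathcal G$. Substituting (11) and (12) gives

$$E(\chi f\,e^TU)=\mathrm{i}y\,e^T\Sigma e\,E(\chi f)+o(1),$$

locally uniformly in $y$. So $\varphi(y)=E(\chi f)$ satisfies $\varphi'=-y\,e^T\Sigma e\,\varphi+o(1)$, with $\varphi(0)\to1$. It follows that $U\xrightarrow{d}N(0,\Sigma)$. Finally, $U=\{J+o_p(1)\}\sqrt n(\hat\vartheta-\tilde\vartheta)$. ∎

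### A.3 Proofs of Theorems 1 and 2 and Proposition 1

*Proof of Theorems 1 and 2.* By C1–C2 the data are almost surely regular. Fix such a sequence. We apply Lemma 3 inductively, conditionally on earlier steps and passing to subsequences as in part (a). At step $j$, the chain rule for relative entropy gives $I_P(a)=I(|(a^{(j-1)},a)|)-I(|a^{(j-1)}|)$. Hence $a_c=a_j$, $P^+=P_j$, and $J^+$ is (5). Condition C4 makes $\psi_c$ interior. If $c=0$, the $\vartheta$-coordinates of $u$ vanish at $\psi_c$, so the limit in Lemma 3(b) is zero and $V_j=V_{j-1}$.

We must account for the reuse of candidates. Let $T_i$ be the gain function at step $i$ and $t_i$ its winning value. Given the first $j-1$ winners, the other $N=M-j+1$ candidates are independent draws from $Q_0$ conditioned on

$$\mathcal C=\{z:T_i(z)<t_i\text{ for all }i<j\}.$$

At each earlier step, the conditional probability of exceeding the winning value is distributed as a minimum of at least $N$ independent uniforms. Thus $Q_0(\mathcal C^c)=O_p(1/M)$.

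Generate the remaining candidates by taking $N$ fresh draws from $Q_0$ and replacing those outside $\mathcal C$ by independent draws from $Q_0(\cdot\mid\mathcal C)$. There are $O_p(1)$ replacements. By exchangeability, a replacement wins with probability tending to zero. So, with probability tending to one, the winner is the best fresh draw in $\mathcal C$, and its rank among the fresh draws is $O_p(1)$.

If $c=0$, the conclusions of Lemma 3 are convergences in probability that hold for each fixed rank. They therefore hold for the winner.

If $c>0$, let $Z$ be the best fresh draw and let $i<j$. Integrating coordinates of $z$ out of $P_j$ gives a law of the same form with the remaining coefficients. By Lemma 3(a) and the maximization in its proof, $T_i(Z)/n$ tends to the expected relative entropy of the law of $z_j$ given $(D,z_1,\dots,z_{i-1})$ with respect to $N(0,1)$. Conditioning on $(D,z_1,\dots,z_{j-1})$ instead gives the value $c$. The latter conditional law depends on $z_{j-1}$, because $a_{j-1}a_j\ne0$. By strict convexity of relative entropy, the former value is less than $c=\lim t_i/n$. Hence $Z$ lies in $\mathcal C$, and is the winner, with probability tending to one.

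This proves Theorem 1. The conditional limits of the increments do not depend on the past, which gives Theorem 2(i). Part (ii) follows from $\sqrt n(\hat\theta_0-\theta_0)\xrightarrow{d}N(0,V_0)$.

It remains to prove (iii) for $c>0$. At the first step, $V_1=(J+\bar J_c)^{-1}$, where $\bar J_c$ is the Schur complement of the last entry of $J_c$. Also $V_k\le V_1$. For $s\ne0$, the functions $\partial_m\log g$ and $\partial_s\log g$ are linearly independent. Indeed, as $sz\to\infty$ they tend to $-\Lambda(m)$ and 0, and the second is not identically zero. So a null direction of $J_c$ leaves both $m$ and $s$ unchanged to first order, almost surely.

On $S=0$ this forces its $a$- and $\gamma$-components to vanish. On $S=1$ it forces the $\rho$-component to vanish, through $s$ if $\rho_0\ne0$ and through $m$ if $\rho_0=0$. If $\rho_0\neq0$, the equation for $m$ also removes the $\beta$- and $\sigma$-components, and $\bar J_c$ is positive definite. In general, $(V_0-V_1)e=0$ implies $\bar J_cV_0e=0$. This is impossible for the unit vector $e_\rho$, since $V_0e_\rho$ has a positive $\rho$-component. ∎

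*Proof of Proposition 1.* Section A.2 applies to the probit model, with $\vartheta=\gamma$, $b=2S-1$ and $m=b\gamma^Tw$. Let $\check a$ be the winner's probit coefficient. From (6), (7), and (8) for $a^{-1}\log g$,

$$\tfrac12n\check a^2E(\lambda^{\rm p})^2=\{1+o_p(1)\}\log M.$$

In the full model,

$$\log g=a\lambda z+\tfrac12a^2\{b^2\Lambda'(m)(z^2-1)-\lambda^2\}+a^3F,$$

with $F$ tame. Under the fitted probit law, $z_i$ has mean $\check a\check\lambda_i$, where $\check\lambda_i$ is the probit residual at the fitted $\gamma$. Its second moment is $1+\tilde O(\check a^2)$. So (8) gives

$$G(\theta,a)=a\check a\sum_i\lambda_i(\theta)\check\lambda_i-\tfrac12a^2\sum_i\lambda_i(\theta)^2+\tilde O(|a|\sqrt n)+O(n|a|^3),$$

and likewise for its $\theta$-gradient. Also by (8), the FIML fit converges to $(\theta_0,0)$. Since $G\ge0$ at that fit, $\hat a=O_p(\check a)$. Maximizing the quadratic in $a$ and substituting gives $\nabla_\theta G=(\log M)\nabla R(\theta_0)+o_p(\sqrt n)$. The score equation yields the stated limit.

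For every $\rho_0$, $R$ attains its maximum 1 on $\{\rho=0,\gamma=\gamma_0\}$. When $\rho=\rho_0=0$, $\lambda$ does not depend on $(\beta,\sigma)$, and $\partial_\rho\lambda=S\Lambda'(\gamma_0^Tw)r$ is orthogonal to all functions of $(w,S)$. Hence $\nabla R(\theta_0)=-C\rho_0e_\rho+o(\rho_0)$, with $C>0$. At $\rho_0=0$, the $(\beta,\rho)$ block of $J$ is orthogonal to the other blocks, and $J_{\beta\rho}=E\{S\Lambda(\gamma_0^Tw)x\}/\sigma\ne0$. Thus $(J^{-1})_{\beta\rho}\ne0$. ∎

### A.4 Proof of Theorem 3

Bounds in this subsection hold with probability tending to one, uniformly over candidates and stages. Put $\Delta=\sqrt{M/n}$. By C6, both $\Delta\sqrt M$ and $\sqrt\mu(\Delta+1/\mu)$ are $O(n^{-\epsilon'})$, where $\epsilon'>0$ may change between occurrences.

We use three published facts.

- $\Lambda''>0$ (Sampford 1953).
- The candidate matrix $\mathbf Z$ satisfies $E\sup_{|a|=1}\|\mathbf Za\|_4\le C(\sqrt M+n^{1/4})$. This is a case of the sub-Gaussian Chevet inequality (Vershynin 2018, Theorem 8.7.1).
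- Let a sum of independent centred vectors in fixed dimension have identity covariance. Its probabilities of convex sets differ from Gaussian ones by at most a constant times the sum of the third absolute moments (Bentkus 2005).

**Step 1: the likelihood before the search.** Near $\theta_*$, $l/n$ is strongly concave in $(\beta,\gamma,\sigma)$. Local maximization over these parameters gives a curve $\tilde\theta(\rho)$ with bounded derivatives, and a profile $p(\rho)$. Write $\eta=\eta_n$. We claim that, uniformly on any shrinking neighbourhood of 0,

$$p'(0)/\sqrt\mu\xrightarrow{d}N(0,1),\qquad p''(\rho)=-\{1+o_p(1)\}(\mu+C_1n\eta^2\rho^2+C_2n\rho^4), \tag{13}$$

with $C_1,C_2>0$.

By equivariance, take the true $\beta=0$ and $\sigma=1$. Write $\Lambda_*,\Lambda_*',\Lambda_*''$ for values at $\gamma_*$. Consider the model with correlation $\rho$, the true $\gamma$, variance $\sigma^2=1/(1+\rho^2\Lambda_*')$, and $\beta^Tx=-\rho\sigma(\Lambda_*+\Lambda_*'\eta\tilde x)$. The moment generating function of a selected outcome is

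$$e^{s\beta^Tx+s^2\sigma^2/2}\,\Phi(\gamma^Tx+s\rho\sigma)/\Phi(\gamma^Tx).$$

Expanding it shows that the likelihood ratio of this model to the truth is, up to fourth-order terms in $(\rho,\eta)$,

$$1+S\Lambda_*''\big\{\tfrac12\rho\eta^2\tilde x^2Y+\tfrac12\rho^2\eta\tilde x(Y^2-1)+\tfrac16\rho^3(Y^3-3Y)\big\}.$$

Song (2026) uses a similar path. Minimizing relative entropy over $(\beta,\gamma,\sigma)$ projects out their scores, which are $SxY$, $S(Y^2-1)$ and functions of $(x,S)$. The population profile, centred at the truth, is therefore

$$L(\rho,\eta)=-\tfrac12\pi\Lambda_*''^2\big(\tfrac14\varsigma^2\rho^2\eta^4+\tfrac12\rho^4\eta^2+\tfrac16\rho^6\big)+O(|(\rho,\eta)|^7).$$

As $L$ is smooth, this expansion may be differentiated. Derivatives of $l/n$ are uniformly within $O_p(n^{-1/2})$ of their means, so $p'''-n\partial_\rho^3L=O_p(\sqrt n)$.

At $\rho=0$ the fit consists of probit and least squares. Let $\hat\Lambda$ be the vector of fitted Mills ratios and $\Pi$ the least squares projection, both on the selected sample. Differentiating (2) gives

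$$p'(0)=\sum_{S_i=1}\hat\Lambda_i\hat r_i,\qquad p''(0)=-|\hat\Lambda-\Pi\hat\Lambda|^2+\sum_{S_i=1}\hat\Lambda_i'(\hat r_i^2-1)+O_p(1),$$

where the last term is the adjustment for $\gamma$ and $\sigma$. Taylor expansion gives $|\hat\Lambda-\Pi\hat\Lambda|^2=\mu\{1+o_p(1)\}$. Given all $(x_i,S_i)$, $\hat\sigma p'(0)$ is centred normal with this variance. Since $\sum_{S_i=1}(\hat r_i^2-1)=0$, the middle term of $p''(0)$ is $O_p(\eta\sqrt n)=o_p(\mu)$. Finally, $\sqrt n|\rho|=o(\mu+n\rho^4)$, because $\mu+n\rho^4\ge\mu^{3/4}n^{1/4}|\rho|$. This proves (13).

**Step 2: consistency of all fits.** The summands of (3) are uniformly sub-exponential on $\Psi_M$. Bernstein's inequality and a net bound their centred sum by $\tilde O(\sqrt{nM})$, uniformly. Every submodel contains the truth, so every fit is within relative entropy $\tilde O(\Delta)$ of it.

By Pinsker's inequality for $S$, this relative entropy is at least $2E\operatorname{Var}\{\Phi(\gamma'^Tx+\delta^Tz)\mid x\}$. That is at least $|a|^2/C$, because $a^Tz/|a|$ has variance one and is uniformly sub-Gaussian. Hence $|a|=\tilde O(\sqrt\Delta)$ at every fit.

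The model is identified at $\theta_*$. The probit equation determines $\gamma$, the third cumulant $(\rho\sigma)^3\Lambda_*''$ determines $\rho\sigma$, and the first two moments determine the rest. So all fits converge to $\theta_*$. In particular, (13) gives $\sqrt\mu\hat\rho_0\xrightarrow{d}N(0,1)$ and $\mu\hat V_0\to1$.

**Step 3: maximizing over the added coefficients.** Let $\lambda=(\lambda_i(\theta))_{i\le n}$, for which $|\lambda|^2$ is of order $n$. Put $\xi(\theta)=\mathbf Z^T\lambda/|\lambda|$ and $\alpha=|\lambda|a$. Each $\xi_j$ and its first three derivatives are $\tilde O(1)$. With $y_i=a^Tz_i$ and $h_i=b_i^2\Lambda'(m_i)/2$,

$$l(\theta,a)-l(\theta)=\alpha^T\xi-\tfrac12|\alpha|^2+\mathcal R,\qquad \mathcal R=\sum_i\{h_i(y_i^2-|a|^2)+\varrho_i(\theta,y_i,|a|^2)\}.$$

The Taylor remainder satisfies $\varrho_i=\tilde O(N_i^3)$, where $N_i=|y_i|+|a|$. For bounded $y_i$, a derivative in $y_i$ lowers this exponent by one and a derivative in $|a|^2$ lowers it by two, down to zero. Derivatives in $\theta$ preserve it. Sub-Gaussian tails, Chevet's inequality and Bernstein's inequality on a net give

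$$\max_{i,j}|z_{ij}|=\tilde O(1),\qquad\sum_iN_i^r=\tilde O(n|a|^r)\quad(1\le r\le4),\qquad\Big\|\sum_ih_i(z_iz_i^T-I_M)\Big\|=\tilde O(n\Delta).$$

The last bound also holds for $\theta$-derivatives of $h_i$.

In the region of Step 2 we thus have $\mathcal R=\tilde O\{(\Delta+|a|)|\alpha|^2\}=o(|\alpha|^2)$. Maximizers therefore satisfy $|\alpha|=\tilde O(\sqrt M)$. On such a ball, $|a|=\tilde O(\Delta)$ and $\max_iN_i=\tilde O(\Delta\sqrt M)$. Differentiation gives

$$\mathcal R=\tilde O(\Delta M),\qquad|\nabla_\alpha\mathcal R|+\|\nabla_\alpha^2\mathcal R\|=\tilde O(\Delta\sqrt M),\qquad\max_j|\nabla_\alpha\partial_{\alpha_j}\mathcal R|=\tilde O(\Delta), \tag{14}$$

and likewise for $\theta$-derivatives. In the last bound, the contribution of $\partial_y^2\varrho_i$ is at most $\tilde O(n^{-1})\|\mathbf Z\|(\sum_iN_i^2)^{1/2}$.

Let $\Xi_A(\theta)$ be the maximum of $l(\theta,a)-l(\theta)$ over $\alpha$ in this ball supported on $A$. By (14) the problem is strongly concave. Writing $\alpha=\xi_A+d$ and differentiating implicitly gives

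$$\Xi_A=\tfrac12|\xi_A|^2+\mathcal E_A,\qquad\nabla\mathcal E_A=\tilde O(\Delta M)=o(\sqrt\mu),\qquad\nabla^2\mathcal E_A=\tilde O(\Delta M^{3/2})=o(\mu). \tag{15}$$

For $j\notin A$, the profile in $\alpha_j$ has second derivative $-1+\tilde O(\Delta)$, by (14). Hence

$$\Xi_{A\cup\{j\}}-\Xi_A=\tfrac12s_j^2+\tilde O(\Delta),\qquad s_j=\xi_j+\partial_{\alpha_j}\mathcal R, \tag{16}$$

where $s_j$ is evaluated at the maximizer for $A$. By (14), $s_j-\xi_j=O(n^{-\epsilon'})$ and $\nabla_\theta s_j=\tilde O(1)$.

If $A$ and $\theta$ are determined by the data and earlier candidates, then $s_j-\xi_j$ is a linear form in the independent candidate $j$. Its coefficient vector has norm $\tilde O(\Delta)$. In that case $s_j-\xi_j=\tilde O(\Delta)$.

**Step 4: curvature.** Write $\theta=\tilde\theta(\rho)+(\nu,0)$. Since $0\le\Xi_A\le\tilde O(M)$, (13) confines all fits to $|\rho|,|\nu|\le n^{-1/13}$. By (16), the test statistic of candidate $j$ is then $\xi_j(\theta_*)^2+O(n^{-\epsilon'})$. Let $\iota_j$ indicate that it is kept, and let $A_j$ be the set kept after $j$ tests. By the Berry–Esseen bound, $\iota_j=1\{|\xi_j(\theta_*)|>\zeta\}$ for all but $O_p(Mn^{-\epsilon'})$ indices.

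Given the data, the triples $(\xi_j,\nabla\xi_j,\nabla^2\xi_j)$ at $\theta_*$ are independent, uniformly sub-Gaussian and asymptotically normal. Differentiating $\operatorname{Var}\xi_j=1$ gives

$$\operatorname{Cov}(\xi_j,\nabla\xi_j)=0,\qquad\operatorname{Cov}(\xi_j,\nabla^2\xi_j)=-\operatorname{Var}(\nabla\xi_j).$$

For standard normal $\xi$, $E[(\xi^2-1)1\{|\xi|>\zeta\}]=2\zeta\phi(\zeta)$. Kolmogorov's maximal inequality and (15) now give, throughout the region,

$$\nabla\Xi_{A_j}=o_p(\mu),\qquad\nabla^2\Xi_{A_j}=-2\zeta\phi(\zeta)\,j\operatorname{Var}(\nabla\xi_1)+o_p(\mu).$$

The limiting tangent of $\tilde\theta$ has no $\gamma$-component, so the derivative of $\lambda_i$ in that direction is $S_i\Lambda_*'r_i$. This is orthogonal to $\lambda_i$, and $E\lambda_i^2\to\pi\Lambda_*^2/(1-\pi)$. The variance of the derivative of $\xi_j$ along the curve therefore tends to $(1-\pi)(\Lambda_*'/\Lambda_*)^2=B$.

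The difference $p(\rho)-l(\theta)$ has $\nu$-Hessian of order $n$. Its $\rho$-derivatives are $O(n|\nu|^2)$ and its mixed derivative is $O(n|\nu|)$. The maximizing $\nu$ for $l+\Xi_{A_j}$ is thus $\tilde O(M/n)$, as is its $\rho$-derivative. With $f_i(\rho)=\xi_i\{\tilde\theta(\rho)\}^2/2$, the profile $p_j$ after $j$ tests satisfies

$$p_j'=p'+\sum_{i\le j}\iota_if_i'+o_p(\sqrt\mu),\qquad p_j''=p''-\kappa j+o_p(\mu). \tag{17}$$

Let $\hat\theta_j$ now denote the fit after $j$ tests. By (13) and (17), $l+\Xi_{A_j}$ lies at least $\mu|\theta-\hat\theta_j|^2/C$ below its maximum. By Step 3, adding candidate $j$ raises the previous criterion by $\frac12\xi_j(\hat\theta_{j-1})^2+\tilde O(\Delta+|\theta-\hat\theta_{j-1}|)$. Comparing these bounds gives

$$|\hat\theta_j-\hat\theta_{j-1}|=\tilde O(\Delta+1/\mu),\qquad \text{$j$th test statistic}=2f_j(\hat\rho_{j-1})+\tilde O(\Delta+1/\mu). \tag{18}$$

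**Step 5: a martingale.** Put $\iota_j^\circ=1\{2f_j(\hat\rho_{j-1})>\zeta^2\}$. By (18) and the Berry–Esseen bound, $\iota_j\ne\iota_j^\circ$ for only $O_p(\sqrt\mu\,n^{-\epsilon'})$ indices. We may therefore use $\iota_j^\circ$ in (17).

Condition on the past. At $\hat\rho_{j-1}$, $\xi_j$ and its derivative along the curve are uncorrelated linear forms. They have variances $1$ and $B+o(1)$, and coefficients $\tilde O(n^{-1/2})$. Integrating Bentkus's bound up to level $\log n$ shows that $\iota_j^\circ f_j'(\hat\rho_{j-1})$ has mean $\tilde O(n^{-1/2})$ and variance

$$B\{2\zeta\phi(\zeta)+2\Phi(-\zeta)\}+o(1)=\omega\kappa+o(1).$$

Its fourth moment is bounded. As in Step 4, $\iota_j^\circ f_j''(\hat\rho_{j-1})$ has mean $-\kappa+o(1)$ and bounded variance.

Stop when $\sqrt\mu|\hat\rho_j|$ first exceeds a constant $C_0$. The overshoot after any test is $o(1)$, by (18). In the equation $p_j'(\hat\rho_j)=0$, substitute

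$$f_i'(\hat\rho_j)=f_i'(\hat\rho_{i-1})+f_i''(\hat\rho_{i-1})(\hat\rho_j-\hat\rho_{i-1})+\tilde O(1/\mu).$$

Apply Doob's inequality separately to the sums that multiply $\hat\rho_j$ and that contain $\hat\rho_{i-1}$. This allows $\iota_i^\circ f_i''$ to be replaced by $-\kappa$. Set

$$H_j=\sqrt\mu(\hat\rho_j-\hat\rho_0),\qquad W_j=\mu^{-1/2}\sum_{i\le j}\iota_i^\circ f_i'(\hat\rho_{i-1}).$$

Using (13), we obtain, uniformly up to the stopping time,

$$(1+\kappa j/\mu)H_j=W_j+\frac\kappa\mu\sum_{i\le j}H_{i-1}+o_p(1).$$

By Gronwall's inequality, $H_j$ is uniformly within $o_p(1)$ of the solution without the error term, which is

$$\sum_{i\le j}\frac{W_i-W_{i-1}}{1+\kappa i/\mu}.$$

Doob's inequality and the tightness of $\sqrt\mu\hat\rho_0$ make the probability of stopping arbitrarily small for large $C_0$. The martingale central limit theorem, applied conditionally on the data, shows that $H_M$ is asymptotically centred normal with variance

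$$\omega\kappa\int_0^t(1+\kappa s)^{-2}ds=\omega\{1-(1+\kappa t)^{-1}\}.$$

This gives the joint limit with $\hat\rho_0$. Finally, $\hat V=-1/p_M''(\hat\rho)$, so (13) and (17) give $\mu\hat V\to1/(1+\kappa t)$. ∎

## References

- Bekker PA (1994) Alternative approximations to the distributions of instrumental variable estimators. Econometrica 62:657–681
- Bentkus V (2005) A Lyapunov-type bound in $\mathbb R^d$. Theory Probab Appl 49:311–323
- Berk R, Brown L, Buja A, Zhang K, Zhao L (2013) Valid post-selection inference. Ann Stat 41:802–837
- Biau G (2026) The random analyst. arXiv:2611.21081
- Cover TM, Thomas JA (2006) Elements of information theory, 2nd edn. Wiley, Hoboken
- Fan J, Guo S, Hao N (2012) Variance estimation using refitted cross-validation in ultrahigh dimensional regression. J R Stat Soc B 74:37–65
- Fan J, Shao QM, Zhou WX (2018) Are discoveries spurious? Distributions of maximum spurious correlations and their applications. Ann Stat 46:989–1017
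- Fan J, Zhou WX (2016) Guarding against spurious discoveries in high dimensions. J Mach Learn Res 17(203):1–34
- Fithian W, Sun D, Taylor J (2014) Optimal inference after model selection. arXiv:1410.2597
- Freedman DA (1983) A note on screening regression equations. Am Stat 37:152–155
- Hall AR, Rudebusch GD, Wilcox DW (1996) Judging instrument relevance in instrumental variables estimation. Int Econ Rev 37:283–298
- Hausman JA (1978) Specification tests in econometrics. Econometrica 46:1251–1271
- Heckman J (1979) Sample selection bias as a specification error. Econometrica 47:153–161
- Hong L, Kuffner TA, Martin R (2018) On overfitting and post-selection uncertainty assessments. Biometrika 105:221–224
- Iqbal AJ, Ogundimu EO, Rubio FJ (2023) Bayesian variable selection in sample selection models using spike-and-slab priors. arXiv:2312.03538
- Lee LF, Chesher A (1986) Specification testing when score test statistics are identically zero. J Econom 31:121–149
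- Leung SF, Yu S (2000) Collinearity and two-step estimation of sample selection models: problems, origins and remedies. Comput Econ 15:173–199
- Ogundimu EO (2022) Regularization and variable selection in Heckman selection model. Stat Pap. doi:10.1007/s00362-021-01246-z
- Ogundimu EO, Collins GS (2019) A robust imputation method for missing responses and covariates in sample selection models. Stat Methods Med Res 28:102–116
- Rubin DB (1987) Multiple imputation for nonresponse in surveys. Wiley, New York
- Sampford MR (1953) Some inequalities on Mill's ratio and related functions. Ann Math Stat 24:130–132
- Sartori AE (2003) An estimator for some binary-outcome selection models without exclusion restrictions. Polit Anal 11:111–138
- Song Z (2026) Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749
- Stein C (1972) A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Proc Sixth Berkeley Symp Math Stat Probab 2:583–602
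- Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge
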